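# Causal Graphs in Home–Away Contrasts: Learning without the Fourier Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

To remove the effect of opponents, analysts subtract a team's average away statistics from its average home statistics and run causal discovery on the resulting contrast. However, the contrast retains only the modulus of the characteristic function of a match, so the law of a match cannot be recovered from it. We ask how much causal structure survives when venue and opponent act additively. For sub-Gaussian laws with bounded density, we prove that the graph survives entirely: two laws with the same contrast are additive noise models on exactly the same directed acyclic graphs. No linearity, smoothness or faithfulness is assumed, and the noise laws are unknown. The proof extends Hardy's uncertainty principle to quotients of Laplace transforms. The structural equations themselves do not survive, since under a connectedness condition a contrast never satisfies a nonlinear additive noise equation. We give an explicit criterion for the graph and a consistent estimator from one locally stationary trajectory. A counterexample shows that the main theorem fails for exponential tails.

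## 1 Introduction

In a double round-robin league, each team meets every opponent once at home and once away. Qi, Cai, Hu and Shen (2025) use this balance to study home field advantage. They form the minute-by-minute difference between a team's home and away averages and fit time-varying linear and nonlinear structural equations to it, by a method they call DYNAMO.

Their identifiability theory concerns a process that itself obeys structural equations. Causal mechanisms, however, operate within a match, and the data are a signed average of 38 matches. In this paper we ask whether the causal graph of a match can be identified from the home–away contrast alone.

This question poses three challenges. First, nonlinear equations do not commute with subtraction, so residual independence is lost. Second, the loss cannot be undone. For a plain average of light-tailed copies, one recovers the characteristic function by taking a root, but a contrast erases its phase. For example, $U+V$ and $U-V$ have the same contrast whenever $U$ and $V$ are independent. Finally, the graph changes over time, and there is one observation per minute.

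Our approach is to examine the contrast at *ties*, where the two matches agree on a set of variables. If a variable is a function of that set plus independent noise, only the noise is left at a tie. The law seen there is then a convolution factor of the law of the difference of two matches. Our main result is the converse.

We first review the related literature and then state our contributions.

*Literature on causal discovery:* Additive noise models are identifiable under non-Gaussianity or nonlinearity conditions (Shimizu et al., 2006; Hoyer et al., 2009; Zhang and Hyvärinen, 2009; Peters et al., 2014). These results start from the full joint law. We take from Peters et al. the scheme of checking a causal order one node at a time and then pruning parents.

*Literature on aggregated data:* Chu et al. (2003) observed that aggregation destroys conditional independence, and Gong et al. (2017) treat linear processes. Fan, Gong and Zhang (2024) and Luo, Sun and Zhang (2026) study nonlinear models. They call causal relations recoverable when the aggregate keeps their functional form or conditional independences, and their positive results rest on full or partial linearity. We identify the graph in a setting where the functional form is provably lost. To our knowledge, no such result was available for contrasts of general nonlinear models.

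*Literature on phase retrieval:* Laws with the same Fourier modulus differ by reflections of factors or complex zeros (Akutowicz, 1956; Rosenblatt and Seymour, 1982). We show that a causal property is shared by all such laws in our class. The use of Hadamard factorization goes back to Cramér (1936). Our central step is closest to Jaming, Matolcsi and Révész (2009), who use zeros and the theorem of Hardy (1933) to find extremal nonnegative positive definite functions. Differencing near ties, and the squared-density weights it produces, are familiar in econometrics (Powell, Stock and Stoker, 1989; Ahn and Powell, 1993).

*Our methodological contributions:* First, we give a necessary and sufficient condition, stated in terms of the contrast, for a match to follow an additive noise model on a given graph (Theorem 1). Second, we show that the contrast can satisfy only linear additive noise equations (Theorem 2). Third, we estimate the time-varying graph consistently (Theorem 3).

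*Main findings and impact:* Within our class, a graph that is identifiable from individual matches is identifiable from their contrast. Fitting a nonlinear additive noise model to the contrast is not a valid way to find it. The same conclusions apply to other paired designs with additive nuisance effects, such as twin differences.

## 2 Motivating Data

Let $H^{(i)}_t$ and $A^{(i)}_t$ in $\mathbb R^d$ be a team's statistics at minute $t$ of its home and away matches against opponent $i$. The input to DYNAMO is
$$D_t=\frac1N\sum_{i=1}^N\big(H_t^{(i)}-A_t^{(i)}\big),\qquad t=1,\dots,T,$$
with $N=19$ in the English Premier League.

A two-variable example shows the difficulty. Within a match, let $X_2=|X_1|+\varepsilon$, where $X_1$ and $\varepsilon$ are independent standard Gaussians. For every $N$, the law of the contrast is invariant under a change of sign of either coordinate. Each coordinate therefore has conditional mean zero given the other. Population least squares finds no edge, however flexible the regression function. Theorem 1 below recovers the edge and its direction.

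## 3 Method

We first state the model and define tie laws. We then construct the estimator and give its theoretical guarantees. All proofs are in Appendix A.

### 3.1 Model

**Assumption 1 (Paired Design).** For $i=1,\dots,N$,
$$H^{(i)}_t=a^{(i)}_t+\mu_t+x^{(i)}_t,\qquad A^{(i)}_t=a^{(i)}_t+x^{(N+i)}_t .$$
The opponent effects $a^{(i)}_t$ are arbitrary, the home advantage $\mu_t$ is deterministic, and $x^{(1)},\dots,x^{(2N)}$ are independent copies of a process $x$.

Fix a time $t$ and a lag $L\ge0$, and put $X=(x_t,\dots,x_{t-L})\in\mathbb R^m$. We call the coordinates of $x_t$ *present* and the others *lagged*. Let $D$ and $\mu$ be the corresponding windows of $D_t$ and $\mu_t$. A prime denotes an independent copy. Then
$$\chi(s):=\mathbb E e^{iNs\cdot D}=e^{iNs\cdot\mu}\,\psi(s)^N,\qquad \psi(s):=|\mathbb Ee^{is\cdot X}|^2 .\tag{1}$$
Thus $\psi=|\chi|^{1/N}$, the characteristic function of $X-X'$, is exactly the information that the contrast carries about $X$.

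A *graph* is a directed acyclic graph on the $m$ coordinates whose edges all point into present nodes. We say that $X$ *admits* $G$ if
$$X_j=f_j(X_{\mathrm{pa}(j)})+\varepsilon_j\qquad\text{for every present } j,\tag{2}$$
where the $f_j$ are measurable, and the noises $\varepsilon_j$ and the lagged block are mutually independent. Let $\mathfrak G(X)$ be the set of admitted graphs. The graph is identifiable from individual matches when $\mathfrak G(X)$ has a least element.

A *causal order* of $G$ is a topological order that lists the lagged nodes first. We write $\mathrm{pre}(j)$ for the set of nodes before $j$.

**Assumption 2 (Regularity).** $X$ has a bounded density, and $\mathbb Ee^{c|X|^2}<\infty$ for some $c>0$.

This holds for $t>L$ if the process starts from fixed values and has Lipschitz mechanisms with Gaussian or uniform noise. Assumption 2 does not require $X$ to admit any graph. It implies that each marginal $X_S$ has a square-integrable density $q_S$. Indeed, by Cauchy–Schwarz, $\|q_S\|_2^2\le C\,\mathbb E(1+|X|)^{m+1}$.

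### 3.2 Tie Laws

For $j\notin S$, let $\psi_S(s)$ and $\psi_{jS}(v,s)$ be the restrictions of $\psi$ to the coordinates $S$ and $\{j\}\cup S$. Let $\kappa_w$ be the law of $X_j$ given $X_S=w$, and let $\kappa_w^{\rm sym}$ be the law of the difference of two independent draws from it. Put
$$\nu_S(dw)=q_S(w)^2\,dw/\|q_S\|_2^2 .$$

**Definition 1 (Tie Law).** The tie law of $j$ given $S$ is $\pi_{j|S}=\int\kappa_w^{\rm sym}\,\nu_S(dw)$. For $S=\emptyset$ it is the law of $X_j-X_j'$.

This is the law of $X_j-X_j'$ given $X_S-X_S'=0$. By Plancherel's theorem, its characteristic function is
$$b_{j|S}(v)=\frac{\int\psi_{jS}(v,s)\,ds}{\int\psi_S(s)\,ds},\tag{3}$$
so the contrast determines it.

**Definition 2 (Terminal Node).** A node $j$ is terminal after $S$ if $\psi_{jS}(v,s)=b_{j|S}(v)\,c(v,s)$ for some characteristic function $c$.

**Proposition 1 (Additive Noise Is Visible in the Contrast).** Suppose Assumption 2 holds.

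1. There is a representation $X_j=g(X_S)+\eta$, with $\eta$ independent of $X_S$, if and only if $j$ is terminal after $S$. In that case $\pi_{j|S}$ is the law of $\eta-\eta'$.
2. Given such a representation and $S'\subseteq S$, the variable $g(X_S)$ is almost surely a function of $X_{S'}$ if and only if $b_{j|S'}=b_{j|S}$.

The substance is the "if" direction of part 1. The tie law is only a mixture of symmetrized conditional laws. We show that every complex zero of its Laplace transform is a zero for almost every component. An uncertainty principle then forces the components to coincide. Finally, a count of multiplicities shows that the conditional laws themselves are translates of one another.

If the tie law is Gaussian, the representation follows without the factorization and without a tail condition on $X$. See the remark in Appendix A.2.

### 3.3 Estimation Method

Fix a rescaled time $\tau\in(0,1)$, and put $Z_l=N(D_l,\dots,D_{l-L})$. Let $K$ be a continuous probability density supported on $[-1,1]$, and let $h=T^{-\alpha}$ with $0<\alpha<1$. With $\Lambda=\exp\sqrt{\log T}$, define
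$$\hat\chi(s)=\frac{\sum_lK((l/T-\tau)/h)\,e^{is\cdot Z_l}}{\sum_lK((l/T-\tau)/h)},\qquad \hat\psi(s)=|\hat\chi(s)|^{1/N}\,1\{|s|\le\Lambda\}.$$

The two conditions in Proposition 1 are measured by
$$\Delta_1(j,S)=\inf_c\iint\big|\psi_{jS}(v,s)-b_{j|S}(v)c(v,s)\big|\,e^{-|s|^2}\,ds\,dv,\qquad \Delta_2(j,S,S')=\|b_{j|S}-b_{j|S'}\|_1,$$
where the infimum is over characteristic functions. We obtain $\hat\Delta_1$ and $\hat\Delta_2$ by substituting $\hat\psi$ for $\psi$, here and in (3). The estimator $\hat{\mathfrak G}$ consists of the graphs having a causal order for which
$$\hat\Delta_1(j,\mathrm{pre}(j))+\hat\Delta_2(j,\mathrm{pre}(j),\mathrm{pa}(j))\le 1/\log T\qquad\text{for every present }j.$$

### 3.4 Theoretical Analysis

**Theorem 1 (Identifiability from the Contrast).** Suppose Assumption 2 holds, and fix a graph $G$ with any causal order. Then $X$ admits $G$ if and only if every present node $j$ is terminal after $\mathrm{pre}(j)$ and satisfies $b_{j|\mathrm{pa}(j)}=b_{j|\mathrm{pre}(j)}$.

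Consequently, for any $N\ge1$, if $X$ and $\tilde X$ satisfy Assumptions 1 and 2 and give the same law of $D$, then
$$\mathfrak G(X)=\mathfrak G(\tilde X).$$
For each graph in this set, corresponding noises have the same symmetrization.

The theorem also covers models that are not identifiable, such as linear Gaussian ones, and shows that the contrast adds no further graph. Since the symmetrizations agree, the noise variances are identified. By Cramér's theorem, so is the set of nodes with Gaussian noise.

The mechanisms cannot be fully identified, because $X$ and $-X$ have the same contrast. Their strength is identified in the following sense.

**Proposition 2 (Causal Strength).** Suppose Assumption 2 holds and $X_j=g(X_S)+\eta$, with $g$ Lipschitz and $\eta$ independent of $X_S$. Then $\psi$ determines the law of $\nabla g$ under $\nu_S$.

In particular, the contrast determines the edge weights $\|\partial_kg\|_{L^2(\nu_S)}$ and the sign of every monotone effect. The next theorem explains why this information cannot be read from an additive noise model for $D$.

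**Theorem 2 (Contrasts Admit Only Linear Equations).** Suppose Assumptions 1 and 2 hold, and the continuous density of $D_S$ is positive exactly on a connected set. If $D_j=F(D_S)+e$, with $F$ measurable and $e$ independent of $D_S$, then $F$ is almost surely affine. If $\beta$ is its slope, then $X_j-\beta\cdot X_S$ is independent of $X_S$.

The connectedness condition holds, for example, when $X$ has a positive density.

For estimation, $X$ now denotes a window of the stationary approximation to the match process at time $\tau$, and $\chi$ is given by (1).

**Assumption 3 (Local Stationarity).** For some $C$, some $\lambda\in(0,1)$, and all $s,l,l'$,
$$|\mathbb Ee^{is\cdot Z_l}-\chi(s)|\le C|s|\big(|l/T-\tau|+T^{-1}\big),\qquad |\mathrm{Cov}(e^{is\cdot Z_l},e^{is\cdot Z_{l'}})|\le C(1+|s|)\lambda^{|l-l'|}.$$
Moreover, there is $\gamma>0$ such that $\int|s|^\gamma\psi_S(s)\,ds<\infty$ for all $S$.

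The first two bounds express stationary approximation and geometric decay of dependence, as in Dahlhaus, Richter and Wu (2019). The last asks for an arbitrarily small amount of Sobolev regularity.

**Theorem 3 (Consistency).** Under Assumptions 1–3, $\mathbb P(\hat{\mathfrak G}=\mathfrak G(X))\to1$ as $T\to\infty$ with $N$ fixed.

## 4 Scope of the Assumptions

### 4.1 Exponential Tails

Let $E_1,E_2$ be independent standard exponentials, and put
$$X=(E_1,\ E_1+E_2),\qquad \tilde X=(E_1,\ E_1-E_2).$$
These vectors have bounded densities and the same $\psi$. We have
$$\tilde X_1=\max(\tilde X_2,0)+\min(E_1,E_2),$$
and the minimum is independent of $\tilde X_2$ by lack of memory. Hence $\tilde X$ admits $2\to1$. The vector $X$ does not, because $X_1$ given $X_2$ is uniform on $[0,X_2]$. So Theorem 1 fails for exponential tails, even with Lipschitz mechanisms.

### 4.2 Mechanisms That Change between Matches

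If the venue changes the mechanisms, edges need not be identifiable. Take i.i.d. symmetric noises, and let $X_1=\varepsilon_1$ and $X_2=X_1+\varepsilon_2$ at both venues. Consider two models for $X_3$:

| | Home | Away |
|---|---|---|
| Chain | $X_2+\varepsilon_3$ | $2X_2+\varepsilon_3$ |
| Complete graph | $X_1+X_2+\varepsilon_3$ | $-X_1+2X_2+\varepsilon_3$ |

In both models, the six noises of a pair of matches multiply the vectors $(1,1,1)$, $(1,1,2)$, $(0,1,1)$, $(0,1,2)$, $(0,0,1)$, $(0,0,1)$, up to sign. The contrasts therefore have the same law. The causal order is more robust.

**Proposition 3 (Match-Specific Mechanisms).** Suppose the $2N$ match windows are independent, satisfy Assumption 2, and admit a common graph $G$, each with its own mechanisms and noises. Suppose all noises are non-Gaussian and each mechanism is strictly monotone in each present parent. Then the law of $D$ determines the set of causal orders of $G$.

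## 5 Conclusion

A home–away contrast loses the law of a match and the nonlinear form of its equations, but it keeps the set of admitted causal graphs. Under Assumption 1 this set does not depend on $\mu$. An edge recovered from a contrast therefore describes how matches work, and is not by itself evidence of home advantage.

Two questions remain open. The first is whether Theorem 1 holds for tails $\exp(-|x|^\theta)$ with $1<\theta<2$. The second is to describe all the mechanisms that are compatible with one contrast.

## Appendix A: Technical Proofs

The Laplace transform of a measure $\pi$ is $\int e^{zu}\pi(du)$. We write $\mathrm{ord}_z$ for the multiplicity of a zero at $z$. We use three classical facts (Koosis, 1988, Chapter III; Levin, 1996).

**(F1) Lindelöf.** If a quotient of two entire functions of exponential type is entire, then it has exponential type.

**(F2) Phragmén–Lindelöf and Cartwright–Levinson.** Let $F\not\equiv0$ be entire of exponential type, and real and bounded on $\mathbb R$. Put $a=\limsup_{y\to\infty}y^{-1}\log|F(iy)|$. Then $a\ge0$ and $|F(\zeta)|\le e^{a|\mathrm{Im}\,\zeta|}\sup_{\mathbb R}|F|$. For each $\delta\in(0,\pi/2)$, the number of zeros with $|\zeta|\le r$ and $|\arg\zeta|\le\delta$ is $(a/\pi+o(1))r$.

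**(F3) Hadamard.** Two entire functions of order at most 2 with the same zeros and multiplicities differ by a factor $e^{Q}$, where $Q$ is a polynomial of degree at most 2.

### A.1 An Uncertainty Principle

**Lemma 1.** Let $A$ and $B$ be the Laplace transforms of nonzero symmetric positive measures on $\mathbb R$, with $A(x),B(x)\le Ce^{Cx^2}$ for real $x$. If $A/B$ is entire and is bounded on the real and imaginary axes, then it is constant.

For Gaussian $B$ this is a case of Hardy's theorem.

*Proof.* Positivity gives $|A(z)|\le A(\mathrm{Re}\,z)$, and likewise for $B$. Both functions are even, so they are entire functions of exponential type in the variable $z^2$. By (F1),
$$A(z)=B(z)F(z^2)$$
with $F$ of exponential type. The function $F$ is real and bounded on $\mathbb R$. By (F2) and Liouville's theorem, it suffices to show that $a=0$.

We count the zeros of $A$ near the real axis. The function $k=\log A$ is convex and even on $\mathbb R$. For $r\ge1$ and $0\le x\le3r$,
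$$0\le k'(x)\le \{k(4r)-k(0)\}/r\le C_1r .$$
Let $n(x,\ell)$ be the number of zeros of $A$ within distance $\ell/2$ of a real point $x$. Jensen's formula and convexity give
$$n(x,\ell)\log2\le\frac1{2\pi}\int_0^{2\pi}k(x+\ell\cos\phi)\,d\phi-k(x)\le\frac\ell2\{k'(x+\ell)-k'(x-\ell)\}.\tag{4}$$

Fix $0<\delta<1/4$ and put $\ell=\delta r$. The rectangle
$$r/2\le\mathrm{Re}\,z\le2r,\qquad |\mathrm{Im}\,z|\le\ell/4$$
is covered by discs of radius $\ell/2$ centred at the multiples of $\ell/2$ within distance $\ell/4$ of $[r/2,2r]$. The corresponding intervals $(x-\ell,x+\ell)$ lie in $[0,3r]$ and overlap at most four times. Summing (4), the rectangle contains at most $C_2\delta r^2$ zeros of $A$, where $C_2$ does not depend on $\delta$ or $r$.

By (F2), $F$ has $(3a/\pi+o(1))r^2$ zeros with $r^2<|\zeta|\le4r^2$ and $|\arg\zeta|\le\delta/4$. Their principal square roots lie in the rectangle and are zeros of $A$ of at least the same multiplicity. Letting $r\to\infty$ gives $3a/\pi\le C_2\delta$. Since $\delta$ is arbitrary, $a=0$. ∎

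### A.2 Proof of Proposition 1

**Proof of (1).** The case $S=\emptyset$ is trivial. If $X_j=g(X_S)+\eta$, then almost every $\kappa_w^{\rm sym}$ is the law of $\eta-\eta'$. Definition 2 then holds with $c$ the characteristic function of $(g(X_S)-g(X_S'),\,X_S-X_S')$.

Conversely, let $j$ be terminal after $S$. Define the entire functions
$$M(z,\xi)=\mathbb Ee^{zX_j+\xi\cdot X_S},\qquad M_w(z)=\int e^{zx}\kappa_w(dx).$$
For almost every $w$, the law $\kappa_w$ is sub-Gaussian, so $M_w$ has order at most 2. The measure $\nu_S$ and the law of $X_S$ have the same null sets.

Let $B$ and $\Gamma$ be the Laplace transforms of $\pi_{j|S}$ and of the law with characteristic function $c$. By Tonelli's theorem,
$$M(z,\xi)M(-z,-\xi)=B(z)\,\Gamma(z,\xi)\tag{5}$$
for real arguments. Thus $B$ and $\Gamma$ are finite, hence entire, and (5) holds for complex arguments. The second law has mean zero, so $\Gamma(x,0)\ge1$ for real $x$. Therefore $B(x)\le M(x,0)M(-x,0)\le Ce^{Cx^2}$. By Definition 1,
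$$B(z)=\int M_w(z)M_w(-z)\,\nu_S(dw).\tag{6}$$

*Step 1: the components inherit the zeros of $B$.* For $z_0\in\mathbb C$, let $\omega(z_0)$ be the least $n\ge0$ with $\partial_z^nM(z_0,\cdot)\not\equiv0$. A product of two nonzero entire functions of $\xi$ is nonzero. So the left side of (5) vanishes on $\{z=z_0\}$ to order exactly $\omega(z_0)+\omega(-z_0)$, and
$$\omega(z_0)+\omega(-z_0)\ge\mathrm{ord}_{z_0}B.\tag{7}$$
For $n<\omega(z_0)$, we have $\mathbb E[X_j^ne^{z_0X_j}e^{is\cdot X_S}]=0$ for all real $s$. Uniqueness of Fourier transforms gives $M_w^{(n)}(z_0)=0$ for almost every $w$. The zero set of $B$ is countable and symmetric. Hence, for almost every $w$,
$$\mathrm{ord}_{\pm z_0}M_w\ge\omega(\pm z_0)\qquad\text{at every zero }z_0\text{ of }B.\tag{8}$$

*Step 2: the components coincide.* For a Borel set $E$ with $\nu_S(E)>0$, put
$$A_E(z)=\int_EM_w(z)M_w(-z)\,\nu_S(dw).$$
This is the Laplace transform of a symmetric positive measure dominated by $\pi_{j|S}$. For $|z|\le R$ the integrand is bounded in modulus by the integrable function $M_w(R)M_w(-R)$, so we may differentiate under the integral. By (7) and (8), $A_E/B$ is entire.

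The integrand is positive for real $z$ and equals $|M_w(z)|^2$ for imaginary $z$. By (6), $0\le A_E\le B$ on both axes. Lemma 1 and evaluation at $z=0$ give $A_E=\nu_S(E)B$. Since $E$ is arbitrary, for almost every $w$,
$$M_w(z)M_w(-z)=B(z),\tag{9}$$
first for rational $z$ and then for all $z$.

*Step 3: the conditional laws are translates.* By (9), every zero of $M_w$ is a zero of $B$. At a zero $z_0$ of $B$, (7) and (9) give
$$\mathrm{ord}_{z_0}M_w+\mathrm{ord}_{-z_0}M_w\le\omega(z_0)+\omega(-z_0).$$
So equality holds in (8), and the zeros and multiplicities of $M_w$ are the same for almost every $w$.

Fix one such $w_0$. By (F3) and $M_w(0)=1$,
$$M_w(z)=M_{w_0}(z)\exp\{g(w)z+\tilde g(w)z^2\}.$$
Equation (9) forces $\tilde g(w)=0$. The coefficient $g(w)$ is the difference of the means of $\kappa_w$ and $\kappa_{w_0}$, so it is real and measurable. Thus $X_j-g(X_S)$ has conditional law $\kappa_{w_0}$ given $X_S$, and is independent of $X_S$.

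**Proof of (2).** Since $\eta$ is independent of $X_S$, we have $\pi_{j|S'}=\pi_{j|S}*\sigma$. Here $\sigma$ is the $\nu_{S'}$-mixture of the symmetrized conditional laws of $g(X_S)$ given $X_{S'}$. The function $b_{j|S}$ is nonzero near the origin, so the two tie laws agree if and only if $\sigma=\delta_0$. This holds if and only if almost all those conditional laws are point masses. ∎

**Remark.** Suppose only that $q_S\in L^2$ and that $\pi_{j|S}$ is Gaussian. Then (6), for real $z$, shows that almost every $M_w$ is entire. Since $B$ has no zeros, Step 2 applies without Step 1. By (9) and Cramér's theorem, almost all $\kappa_w$ are Gaussian with a common variance.

### A.3 Proof of Theorem 1

Given functions $f_j$, define $\varepsilon_j=X_j-f_j(X_{\mathrm{pa}(j)})$. By induction along the order, $X_{\mathrm{pre}(j)}$ generates the same $\sigma$-field as the lagged block together with the noises before $j$. So the independence required in (2) holds if and only if each $\varepsilon_j$ is independent of $X_{\mathrm{pre}(j)}$.

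Proposition 1, with $S=\mathrm{pre}(j)$ and $S'=\mathrm{pa}(j)$, now gives the criterion. It also identifies the law of $\varepsilon_j-\varepsilon_j'$ as $\pi_{j|\mathrm{pre}(j)}$. By (1) and (3), the criterion and these laws depend only on the law of $D$. ∎

### A.4 Proof of Proposition 2

Write $q=q_S$. The inverse Fourier transform of $\psi_{jS}(v,\cdot)$ is the continuous function
$$u\mapsto b_{j|S}(v)\int e^{iv\{g(w+u)-g(w)\}}q(w+u)q(w)\,dw .$$
The zeros of $b_{j|S}=|\mathbb Ee^{iv\eta}|^2$ are isolated, so $\psi$ determines the integral for all $u$ and $v$.

Put $u=\delta y$ and $v=1/\delta$, and let $\delta\to0$. The function $g$ is differentiable almost everywhere, and $q(\cdot+\delta y)q\to q^2$ in $L^1$. The integral therefore tends to $\|q\|_2^2\int e^{iy\cdot\nabla g}\,d\nu_S$. This determines the characteristic function of $\nabla g$ under $\nu_S$. ∎

### A.5 Proof of Theorem 2

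After centring and scaling, $D=U-U'$, where $U$ is a sum of $N$ independent copies of $X$. Let $q\in L^2$ be the density of $U_S$, and put
$$\phi_v(w)=q(w)\,\mathbb E[e^{ivU_j}\mid U_S=w],\qquad \rho_v(u)=\|q\|_2^{-2}\int\phi_v(w+u)\overline{\phi_v(w)}\,dw .$$
Each $\rho_v$ is continuous and positive definite, with $|\rho_v|\le\rho_0$ and $\rho_0(0)=1$.

On $\Omega=\{\rho_0>0\}$, the ratio $\rho_v(u)/\rho_0(u)$ is the characteristic function of $D_j$ given $D_S=u$. These conditional laws are weakly continuous in $u$, and almost all are translates of the law of $e$. The translates of a law form a weakly closed set homeomorphic to $\mathbb R$. So $F$ has a continuous version on $\Omega$, which we normalize by $F(0)=0$, and
$$\rho_v(u)=\rho_0(u)\,e^{ivF(u)}\,\mathbb Ee^{ive}\qquad\text{for all }u,v,$$
with $F$ arbitrary outside $\Omega$.

Taking $u=0$ gives $\mathbb Ee^{ive}=\|\phi_v\|_2^2/\|q\|_2^2$. This is positive whenever $\mathbb Ee^{ivU_j}\ne0$, hence outside a discrete set of $v$. By continuity in $v$, the function $\rho_0e^{ivF}$ is positive definite for every real $v$.

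Take $u,y,u+y\in\Omega$ with $\rho_0(u)^2+\rho_0(y)^2>1$, and put $\vartheta=F(u)+F(y)-F(u+y)$. The determinant of the matrix of this function at the points $0,u,u+y$ is
$$1-\rho_0(u)^2-\rho_0(y)^2-\rho_0(u+y)^2+2\rho_0(u)\rho_0(y)\rho_0(u+y)\cos(v\vartheta).$$
If $\vartheta\neq0$, some $v$ makes it negative. Hence $F(u+y)=F(u)+F(y)$.

This applies to all small $u$ and $y$, so $F(y)=\beta\cdot y$ near zero. It also applies to each $u\in\Omega$ and all sufficiently small $y$. Thus $F(u)-\beta\cdot u$ is locally constant, and it vanishes on the connected set $\Omega$.

Finally, replace $X_j$ by $X_j-\beta\cdot X_S$, which preserves Assumption 2. Now $D_j$ and $D_S$ are independent, so (1) gives $\psi_{jS}=\psi_j\psi_S$. By (3), $b_{j|S}=\psi_j=b_{j|\emptyset}$, and $j$ is terminal after $S$. Proposition 1 with $S'=\emptyset$ shows that the new $X_j$ is independent of $X_S$. ∎

### A.6 Proof of Theorem 3

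We first check that $\Delta_1(j,S)=0$ only if $j$ is terminal after $S$; the converse is clear. If $\Delta_1=0$, there are characteristic functions $c_n$ with $b_{j|S}c_n\to\psi_{jS}$ almost everywhere. Near the origin, $c_n$ then converges almost everywhere to $\psi_{jS}/b_{j|S}$, which is continuous and equals one at zero. The truncation inequality for characteristic functions shows that the corresponding laws are tight. Any weak limit supplies the function $c$ in Definition 2.

The normalized kernel weights are $O(1/(Th))$. Assumption 3 therefore gives
$$\mathbb E|\hat\chi(s)-\chi(s)|\le C(1+|s|)\,\delta_T,\qquad\delta_T=h+(Th)^{-1/2}.$$
For $x,y\ge0$ we have $|x^{1/N}-y^{1/N}|\le|x-y|^{1/N}$. By Jensen's inequality, for every nonempty $S$,
$$\mathbb E\|\hat\psi_S-\psi_S\|_1\le C\Lambda^{m+1}\delta_T^{1/N}+C\Lambda^{-\gamma}=o(1/\log T).$$
The denominator in (3) is positive, so $\|\hat b_{j|S}-b_{j|S}\|_1=o_P(1/\log T)$ as well.

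Since $|c|\le1$, both discrepancies are Lipschitz functions of $\psi_{jS}$ and the tie characteristic functions in $L^1$. Hence all the finitely many discrepancies are estimated with error $o_P(1/\log T)$. With probability tending to one, the threshold accepts exactly those sums $\Delta_1+\Delta_2$ that vanish. Theorem 1 completes the proof. ∎

### A.7 Proof of Proposition 3

The Laplace transform of $ND$ is a product of the entire transforms of the matches, some with reflected argument, and a zero-free factor from $\mu$. We claim that a present node $k$ has no children if and only if this product vanishes on some complex hyperplane $\{z_k=z_0\}$.

If $k$ has no children, the transform of its noise, evaluated at $z_k$, is a factor of the transform of a match. It has a zero by (F3), since the noise is sub-Gaussian and not Gaussian.

Conversely, suppose the product vanishes on such a hyperplane. Then one factor does. So, after possibly changing the sign of $z_0$, some match satisfies $\mathbb Ee^{z_0X_k+is\cdot X_{-k}}=0$ for all real $s$. Suppose $k$ has a child $j$. Set the frequencies of the nodes after $j$ to zero, and divide by the characteristic function of $\varepsilon_j$, whose zeros are isolated. This gives
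$$\mathbb E\big[e^{z_0X_k}\ \big|\ X_{\mathrm{pre}(j)\setminus\{k\}},\ f_j(X_{\mathrm{pa}(j)})\big]=0 .$$
By strict monotonicity, the conditioning variables determine $X_k$. Then $e^{z_0X_k}=0$, which is impossible.

Deleting a childless node leaves a model of the same kind. Repeating the test on marginals of $D$ therefore yields exactly the causal orders of $G$. ∎

## Appendix B: Limitation

Our results are theoretical, and we have not reanalysed the football data. Count variables do not satisfy the density condition in Assumption 2. The estimator searches over causal orders and is meant to establish consistency; we claim neither a convergence rate nor computational efficiency. Averaging brings the contrast closer to a Gaussian law, so accurate recovery with $N=19$ may require far more than 90 time points.
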